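# A Short Proof for the Kullback-Leibler Divergence between Linear and Regular Probabilistic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nederhof and Satta showed that the Kullback-Leibler divergence between a linear, consistent, non-ambiguous probabilistic context-free grammar and a deterministic probabilistic finite automaton can be approximated in polynomial time. We derive this theorem from a single linear matrix equation, without an intersection grammar, outside probabilities or a separate computation of entropy. The same equation yields their results on cross-entropy and on the $L_2$ distance.

*Key words:* Linear Context-Free Grammars, Probabilistic Finite Automata, Partition Functions, Cross-Entropy, Kullback-Leibler Divergence

## 1 Introduction

In speech and language processing, a probabilistic grammar is often replaced by a finite automaton, which is cheaper to use. Choosing the automaton requires a measure of how well it reproduces the distribution of the grammar. The usual measures are the cross-entropy and the Kullback-Leibler (KL) divergence. Both are sums over infinitely many strings, so their definitions do not provide algorithms.

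Carrasco [2] computed the KL divergence for pairs of deterministic automata, and Cortes, Mohri, Rastogi and Riley [4] did so for non-ambiguous automata. Nederhof and Satta [10, Theorem 10] obtained a polynomial time approximation for a linear, consistent, non-ambiguous grammar and a deterministic automaton. They intersect the two models, extract expected frequencies from inside and outside probabilities, and then evaluate the cross-entropy and the entropy separately.

This note gives a simpler proof of their theorem, based on three observations. The expectation of a matrix product under a linear grammar solves a linear equation. The logarithm of the weight assigned by a deterministic automaton can be read off such a product. Finally, the KL divergence is itself a cross-entropy once every rule writes its own name into the string. The ingredients are classical, and we credit them where they are used.

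Section 2 fixes the notation and Section 3 solves the matrix equation. Section 4, which is not needed for the main theorem, applies the equation to the $L_2$ distance. Section 5 proves the main theorem, and Section 6 compares the proof with earlier ones.

## 2 Preliminaries

Our notation largely follows [10]. All weights are positive rational numbers, with numerator and denominator written in binary. Logarithms are in base 2, and $\varepsilon$ is the empty string.

A *weighted context-free grammar* (WCFG) $\mathcal G=(\Sigma,N,S,R,p_G)$ has terminals $\Sigma$, nonterminals $N$, start symbol $S$, rules $R$ and rule weights $p_G$. It is *linear* if every rule has the form $A\to uBv$ or $A\to w$, with $A,B\in N$ and $u,v,w\in\Sigma^*$. A (left-most) derivation $d$ is a sequence of $|d|$ rules, and $p_G(d)$ is the product of their weights. We call $d$ *complete* if $S\overset{d}{\Rightarrow}w$ for some $w\in\Sigma^*$. The weight $p_G(w)$ is the sum of the weights of the complete derivations of $w$, and $L(\mathcal G)=\{w\mid p_G(w)>0\}$.

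The grammar is *non-ambiguous* if no string has two complete derivations. It is *convergent* if $\sum_w p_G(w)$ is finite, and *consistent* if this sum is 1. A *probabilistic* grammar (PCFG) is a WCFG whose rule weights are at most 1. We do not require the weights of the rules for a nonterminal to sum to 1.

A *weighted finite automaton* (WFA) $\mathcal M=(\Sigma,Q,I,F,T,p_I,p_F,p_M)$ has states $Q$, initial states $I$, final states $F$ and a set $T$ of transitions $r\overset{a}{\mapsto}s$ with $a\in\Sigma$. The functions $p_I,p_F,p_M$ assign weights to the elements of $I,F,T$, respectively. An accepting computation on $w$ thus carries $|w|+2$ weights. Their product, summed over all such computations, is $p_M(w)$. The language $L(\mathcal M)$, non-ambiguity, convergence and probabilistic automata (PFAs) are defined as for grammars. The automaton is *deterministic* if it has one initial state and at most one transition from each state on each terminal.

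A model is *reduced* if each nonterminal or state occurs in some complete derivation or accepting computation. The others can be deleted in polynomial time without changing the weight of any string. We disregard the trivial case of an empty language.

We write $\|\mathcal G\|$ and $\|\mathcal M\|$ for the sizes of the models in bits. A quantity is *approximable in polynomial time* if a rational number within $2^{-b}$ of it can be computed in time polynomial in $b$ and in the size of the input. We use two standard algorithms. A nonsingular rational linear system can be solved exactly in time polynomial in its size in bits [5], and the logarithm of a positive rational number is approximable in polynomial time [1].

## 3 Matrix-valued partition functions

A *representation* $\mu$ assigns a rational $n\times n$ matrix to each terminal. It extends to strings by $\mu(\varepsilon)=\mathrm{Id}$ and $\mu(uv)=\mu(u)\mu(v)$. We say that $\mu$ has *linear growth* if the entries of $\mu(w)$ are $O(1+|w|)$. The constants in our $O$-estimates may depend on the input, since they serve only to prove convergence. The goal of this section is to compute

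$$Z(\mathcal G,\mu)=\sum_w p_G(w)\,\mu(w). \tag{1}$$

Let $\mathcal G$ be linear and reduced. In each rule we replace every terminal by its matrix, and every nonterminal $A$ by an unknown $n\times n$ matrix $X_A$. For $X=(X_A)_{A\in N}$ this gives the equation

$$X=\Phi(X)+Y, \tag{2}$$

where

$$\Phi(X)_A=\sum_{A\to uBv}p_G(A\to uBv)\,\mu(u)X_B\,\mu(v),\qquad Y_A=\sum_{A\to w}p_G(A\to w)\,\mu(w).$$

**Lemma 1** *For a linear, convergent WCFG $\mathcal G$ and a representation $\mu$ of linear growth, the sum $Z(\mathcal G,\mu)$ converges absolutely. It can be computed exactly in time polynomial in $\|\mathcal G\|$ and in the size of $\mu$.*

**Proof.** Reduce $\mathcal G$, and define the $N\times N$ matrix $P$ by $P_{AB}=\sum_{u,v}p_G(A\to uBv)$. Then $(P^k)_{AB}$ is the total weight of the derivations $A\overset{d}{\Rightarrow}uBv$ of length $k$. For given $A$ and $B$, fix derivations $S\overset{d_1}{\Rightarrow}xAy$ and $B\overset{d_2}{\Rightarrow}z$ with $x,y,z\in\Sigma^*$. Distinct choices of $d$ give distinct complete derivations $d_1dd_2$, so

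$$p_G(d_1)\cdot\sum_{k\ge0}(P^k)_{AB}\cdot p_G(d_2)\le\sum_w p_G(w)<\infty .$$

Hence $P^k\to0$. All eigenvalues of $P$ therefore have modulus below 1, and $P^k=O(\lambda^k)$ for some $\lambda\in(0,1)$.

By induction on $k$,

$$\Phi^k(X)_A=\sum_{A\overset{d}{\Rightarrow}uBv,\ |d|=k}p_G(d)\,\mu(u)X_B\,\mu(v). \tag{3}$$

Here $|uv|=O(k)$, and the weights $p_G(d)$ sum to $O(\lambda^k)$. Thus the linear map $\Phi^k$ has norm $O(k^2\lambda^k)$, and $\sum_{k\geq 0}\Phi^k$ converges to an inverse of $\mathrm{Id}-\Phi$. So (2) has the unique solution $X=\sum_{k\ge 0}\Phi^k(Y)$.

By (3), $\Phi^k(Y)_S$ is the sum of $p_G(d)\mu(w)$ over the complete derivations $S\overset{d}{\Rightarrow}w$ of length $k+1$. The norms of these terms sum to $O(k\lambda^k)$. Hence (1) converges absolutely and equals $X_S$.

Equation (2) is a nonsingular rational system in $|N|\,n^2$ unknowns. Its coefficients are computable in polynomial time, since each $\mu(u)$, $\mu(v)$ or $\mu(w)$ in it is a product of at most $\|\mathcal G\|$ input matrices. It can therefore be solved exactly in polynomial time. ∎

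The substitution of matrices into the equations of a grammar goes back to Schützenberger [11]. Etessami, Stewart and Yannakakis [7] likewise control a system built from a grammar and an automaton by the spectral radius for the grammar alone, in their analysis of Newton's method.

## 4 The $L_2$ distance

As a first application, we recover [10, Theorem 5]. As in that paper, we write the squared distance in terms of the *coemission* $C(p,p')=\sum_w p(w)p'(w)$:

$$d_2(p_G,p_M)^2=\sum_w\bigl(p_G(w)-p_M(w)\bigr)^2=C(p_G,p_G)-2C(p_G,p_M)+C(p_M,p_M). \tag{4}$$

**Theorem 2** *For a linear, convergent, non-ambiguous WCFG $\mathcal G$ and a convergent WFA $\mathcal M$, the number $d_2(p_G,p_M)^2$ is exactly computable in polynomial time.*

**Proof.** Reduce $\mathcal M$. Let $\mu(a)_{rs}$ be the weight of $r\overset{a}{\mapsto}s$, or 0 if this transition is absent. Then $p_M(w)=\alpha\mu(w)\beta$, where $\alpha$ and $\beta$ are the vectors of initial and final weights. For any states $r,s$, there are strings $x,y$ and a constant $c>0$ with $c\,\mu(w)_{rs}\le p_M(xwy)$ for all $w$, because $\mathcal M$ is reduced. By convergence the matrices $\mu(w)$ are bounded, so Lemma 1 yields $C(p_G,p_M)=\alpha Z(\mathcal G,\mu)\beta$.

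This step did not use non-ambiguity. It therefore also yields $C(p_M,p_M)$, if we write $\mathcal M$ as a linear grammar whose rules $S\to r$, $r\to as$ and $s\to\varepsilon$ carry the initial, transition and final weights.

Finally, since $\mathcal G$ is non-ambiguous, squaring its rule weights gives a convergent grammar with string weights $p_G(w)^2$. Lemma 1 with $n=1$ and $\mu(a)=1$ yields $C(p_G,p_G)$. ∎

Equations for the coemission of a grammar and a hidden Markov model appeared earlier in [8].

## 5 Pseudo-distances

Let $\mathcal G$ be a linear, convergent WCFG and $\mathcal M$ a deterministic WFA with initial state $q_0$, such that $L(\mathcal G)\subseteq L(\mathcal M)$. The *cross-entropy* and the *KL divergence* are

$$H(p_G\,\|\,p_M)=-\sum_{w\in L(\mathcal G)}p_G(w)\log p_M(w),\qquad KL(p_G\,\|\,p_M)=\sum_{w\in L(\mathcal G)}p_G(w)\log\frac{p_G(w)}{p_M(w)} .$$

Let $f$ be a real function on the finite set of weights of $\mathcal M$. For $w\in L(\mathcal M)$, let $\langle f,w\rangle$ be the sum of $f$ over the $|w|+2$ weights of the accepting computation on $w$. Put

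$$J(f)=\sum_{w\in L(\mathcal G)}p_G(w)\,\langle f,w\rangle . \tag{5}$$

Since $\langle\log,w\rangle=\log p_M(w)$, the cross-entropy is $-J(\log)$.

To express $\langle f,w\rangle$ as a matrix product, we use row vectors with one coordinate for each state and one more, called $*$, for a running sum. With $e_r$ and $e_*$ denoting the unit vectors, define the rows of $\mu_f(a)$ by

$$e_*\,\mu_f(a)=e_*,\qquad e_r\,\mu_f(a)=\begin{cases}e_s+f(p_M(\tau))\,e_*, & \text{if }\tau=(r\overset{a}{\mapsto}s)\in T;\\ 0,&\text{if $r$ has no transition on $a$.}\end{cases} \tag{6}$$

Multiplying $e_r+x\,e_*$ by $\mu_f(a)$ moves to the next state and adds $f(p_M(\tau))$ to $x$. If the automaton blocks, the vector becomes $x\,e_*$ and never changes again. The entries of $\mu_f(w)$ thus have absolute value at most $1+|w|\max|f|$.

Let $\alpha_f=e_{q_0}+f(p_I(q_0))\,e_*$. Let $\beta_f$ be the column vector with 1 at $*$, with $f(p_F(s))$ at each $s\in F$, and with 0 elsewhere. Then

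$$\langle f,w\rangle=\alpha_f\,\mu_f(w)\,\beta_f\qquad\text{for all }w\in L(\mathcal M). \tag{7}$$

**Lemma 3** *For a linear, convergent WCFG $\mathcal G$ and a deterministic WFA $\mathcal M$ with $L(\mathcal G)\subseteq L(\mathcal M)$, the sum $H(p_G\,\|\,p_M)$ converges absolutely and is approximable in polynomial time.*

**Proof.** If $f$ has rational values, then by (7) and Lemma 1 we can compute $J(f)=\alpha_f Z(\mathcal G,\mu_f)\beta_f$ exactly, in time polynomial in $\|\mathcal G\|$, $\|\mathcal M\|$ and the size of $f$. We first do so for the constant function 1, obtaining a rational number $\ell=J(1)$ with polynomially many bits.

Every real function $g$ satisfies $|\langle g,w\rangle|\le\langle1,w\rangle\max|g|$. So $J(g)$ converges absolutely, is linear in $g$, and satisfies $|J(g)|\le\ell\max|g|$. Now compute a rational function $f$ that is within $2^{-b}/(1+\ell)$ of $\log$ at each weight of $\mathcal M$, and output $-J(f)$. This takes polynomial time, and the error is $|J(f-\log)|\le2^{-b}$. ∎

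Lemma 3 contains [10, Lemma 9]. Because it allows weights above 1, we can let the automaton perform the division by $p_G(w)$ that occurs in the KL divergence.

Introduce a new terminal $\#_\pi$ for each rule $\pi$. Let $\mathcal G'$ arise from $\mathcal G$ by changing each rule $\pi=(A\to\gamma)$ into $A\to\#_\pi\gamma$, with the same weight. Let $\mathcal M'$ arise from $\mathcal M$ by adding, at every state and for every $\pi$, a loop that reads $\#_\pi$ with weight $1/p_G(\pi)$.

If a complete derivation $d$ produces $w$ in $\mathcal G$, then in $\mathcal G'$ it produces a string $w_d$, which is $w$ with one $\#_\pi$ inserted for each occurrence of $\pi$ in $d$. The loops do not change the state, so $\mathcal M'$ accepts $w_d$, and

$$p_{M'}(w_d)=\frac{p_M(w)}{p_G(d)}. \tag{8}$$

**Theorem 4** *For a linear, convergent, non-ambiguous WCFG $\mathcal G$ and a deterministic WFA $\mathcal M$ with $L(\mathcal G)\subseteq L(\mathcal M)$, the sum $KL(p_G\,\|\,p_M)$ converges absolutely. It can be approximated within $2^{-b}$ in time polynomial in $\|\mathcal G\|$, $\|\mathcal M\|$ and $b$.*

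**Proof.** The models $\mathcal G'$ and $\mathcal M'$ are constructed in polynomial time and satisfy the hypotheses of Lemma 3. By non-ambiguity, each $w\in L(\mathcal G)$ has exactly one complete derivation $d$, and $p_G(d)=p_G(w)$. Summing over complete derivations and using (8), we obtain

$$H(p_{G'}\,\|\,p_{M'})=-\sum_d p_G(d)\log p_{M'}(w_d)=KL(p_G\,\|\,p_M).$$

Lemma 3 now gives both claims. ∎

Theorem 10 of [10] is the case in which $\mathcal G$ is a consistent PCFG and $\mathcal M$ is a PFA.

The extra coordinate in (6) is the usual way of making an affine map linear. It plays the role of the second component of Eisner's expectation semiring [6] and of the entropy semiring of [4]. Recording a derivation by means of rule labels is a standard device of formal language theory.

We end the section by weakening the conditions on $\mathcal M$. Suppose that it is only non-ambiguous, as in [4], and drop the inclusion of languages. After reduction, $\mathcal M$ has at most one computation from $r$ to $s$ on any string. Replace (6) by

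$$\mu_f(a)=\begin{pmatrix}U_a&V_a\\0&U_a\end{pmatrix},$$

where $(U_a)_{rs}=1$ and $(V_a)_{rs}=f(p_M(\tau))$ for each transition $\tau=(r\overset{a}{\mapsto}s)$, and all other entries are 0. By induction, the diagonal blocks of $\mu_f(w)$ indicate whether there is a computation from $r$ to $s$ on $w$, and the upper right block holds the sum of $f$ over its transition weights. So the growth is again linear.

Take $\alpha_f=(\mathbf 1_I,\ f\circ p_I)$ and $\beta_f=(f\circ p_F,\ \mathbf 1_F)^{\top}$, with zero entries outside $I$ and $F$, respectively. Then (7) holds, and its right-hand side vanishes for $w\notin L(\mathcal M)$. Moreover, $\mathcal M'$ is non-ambiguous, and it accepts $w_d$ exactly when $\mathcal M$ accepts $w$. The proofs of Lemma 3 and Theorem 4 therefore apply, with all sums restricted to accepted strings. This also covers the restricted divergence in equation (56) of [10].

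## 6 Discussion

To our knowledge, the only earlier proof of the main theorem is the one in [10]. It requires:

- a weighted intersection grammar, a bijection for its derivations, and a normal form that bounds its size (Section 3 there);
- a linear system for inside values (Lemma 4 there);
- a factorization of derivations and a second system for outside values, giving expected frequencies (Lemma 7);
- a formula for the derivational entropy (Lemma 8);
- a normalization of the automaton, and a translation of transition frequencies into nonterminal frequencies (Lemma 9).

Here equation (2) takes the place of the inside system, and the two definitions leading to (7) and (8) replace everything else. The argument also proves that the system is nonsingular and bounds the rounding error, two points that [10] leaves implicit. We claim no gain in running time, since the scalar unknowns of (2) are indexed by triples, much like the nonterminals of the intersection grammar.

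The closest alternative is the semiring method, developed for automata in [4,6], for hypergraphs in [9] and for weighted logic programs in [3]. It can also dispense with outside values. To obtain Theorem 4 in that way, one would still construct the intersection and verify it, and then justify an infinite summation over the semiring and analyze its precision. The present proof uses ordinary matrices throughout, and its one convergence argument rests on the matrix $P$ of the grammar alone.
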